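\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{claim}{\textsc{Claim}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\pto}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Utility spaces for expected multi-utility]{Utility spaces for expected multi-utility representations over simple lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $W$ be a vector space of utility functions on a set $Z$ which contains the constants and separates simple lotteries. Call $W$ admissible if every preorder on simple lotteries which satisfies independence and is sequentially continuous with respect to $W$ has an expected multi-utility representation by a subset of $W$. Leonetti showed that $\R^Z$ is admissible exactly when $Z$ is countable. We prove that, if $Z$ is countable and $W$ is analytic, then $W$ is admissible if and only if either $W=\R^Z$, or $W$ is order-convex and is a countable union of pointwise compact convex sets. We obtain a classification for arbitrary $Z$ as well, provided that the countable restrictions of $W$ are analytic and that $W$ satisfies a regularity condition, which holds for all vector lattices and whenever $|Z|<\mathfrak c$. For a Tychonoff space $Z$, we show that $C(Z)$ is admissible if and only if $Z$ is countable and discrete. In particular, the theorem of Dubra, Maccheroni, and Ok fails for simple lotteries over every infinite compact metric space.
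\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $\succsim$ be a possibly incomplete preference relation over lotteries on an outcome set $Z$. An expected multi-utility representation of $\succsim$ is a nonempty set $U$ of functions $u:Z\to\R$ such that
\begin{equation}\label{eq:emu}
p\succsim q\quad\Longleftrightarrow\quad \forall u\in U,\ \ \E_p[u]\ge \E_q[u].
\end{equation}
Dubra, Maccheroni, and Ok \cite{DMO} proved that, on the Borel probability measures over a compact metric space, every sequentially continuous preorder satisfying independence has such a representation by continuous functions.

Leonetti \cite{Leo} considered simple, that is, finitely supported, lotteries on a set $Z$. He let all real functions on $Z$ serve both as tests for convergence and as possible utilities. His main theorem is that the corresponding statement holds if and only if $Z$ is countable \cite[Theorems 2.3 and 2.4]{Leo}. The positive half also follows from the work of McCarthy, Mikkola, and Thomas \cite{MMT} on mixture spaces of countable dimension. Bounded utilities on countable sets are treated in \cite[Theorem 2.6]{Leo}. For other classes of lotteries and utilities, see Evren \cite{Evren} on noncompact outcome spaces and Ok and Weaver \cite{OW} on Lipschitz utilities.

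Here we let the space of utilities vary. A vector space $W\subseteq\R^Z$ determines a notion of convergence of simple lotteries, and we ask for which $W$ the usual axioms always give \eqref{eq:emu} with $U\subseteq W$. \emph{For countable $Z$ and analytic $W$ containing the constants and separating lotteries, this happens if and only if either $W=\R^Z$, or $W$ is order-convex and is a countable union of compact convex sets.} This is Theorem \ref{thm:countable}. Theorem \ref{thm:general} treats outcome sets of any cardinality, for regular spaces $W$ with analytic countable restrictions, and contains Leonetti's dichotomy as the case $W=\R^Z$. Theorem \ref{thm:sharp} shows that regularity cannot be removed and that, under Martin's axiom for $\aleph_1$, neither can analyticity.

These results have relatives in topological algebra. Todor\v{c}evi\'c and Uzc\'ategui \cite{TU} proved that countable analytic Fr\'echet groups are metrizable, and Shibakov \cite{Shi} that the sequential ones are metrizable or $k_\omega$; see K\k{a}kol and Saxon \cite{KS} for a similar alternative among $(LM)$-spaces. Gabriyelyan \cite{Gab} proved that the free locally convex space over $Z$ is a $k$-space only for countable discrete $Z$. The hypotheses of those theorems concern all subsets of the space. Preferences give access only to convex sets, and only to limits arising from lotteries, so that different arguments are needed.

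\subsection{Motivations}
In applications one rarely allows every function to be a utility. If outcomes are amounts of money, one asks for continuity or limits the growth at infinity. Making $W$ smaller strengthens the continuity axiom, but it strengthens the conclusion too, so the validity of the representation theorem is not monotone in $W$. On $Z=\N$, for instance, consider the increasing chain of classes of utilities
\[
\text{finitely-valued},\quad \text{bounded},\quad o(n),\quad O(n),\quad \text{subexponential},\quad \text{arbitrary}.
\]
We shall see that the theorem fails for the first, third, and fifth, and holds for the other three. It is therefore useful to have a test which can be run on $W$ alone.

\section{Preliminaries and Main results}\label{sec:main}

Throughout, $Z$ has at least two elements, $\N=\{1,2,\ldots\}$, and $\mathfrak c$ is the cardinality of $\R$. We write $X$ for the space of finitely supported real functions on $Z$, $P$ for its positive cone, and $\Delta$ for the set of \emph{lotteries}, that is, of members of $P$ with sum $1$. For $x\in X$ and $u\in\R^Z$, put $\ip xu=\E_x[u]:=\sum_z x(z)u(z)$. The constant function $1$ is $e$, and the indicator of $z\in Z$ is $e_z$. A relation $\succsim$ on $\Delta$ satisfies \emph{independence} if, for all $p,q,r\in\Delta$ and $\alpha\in(0,1)$, we have $p\succsim q$ exactly when $\alpha p+(1-\alpha)r\succsim\alpha q+(1-\alpha)r$.

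\begin{defi}
A \emph{utility space} is a vector space $W\subseteq\R^Z$ which contains $e$ and separates the points of $\Delta$, hence those of $X$. The \emph{weak topology} on $X$ is $\sigma(X,W)$. A relation on $\Delta$ is \emph{$W$-sequentially continuous} if its graph is sequentially weakly closed in $\Delta\times\Delta$.

We call $W$ \emph{admissible} if every $W$-sequentially continuous preorder on $\Delta$ satisfying independence has a representation \eqref{eq:emu} with $U\subseteq W$.
\end{defi}

These axioms are clearly necessary for such a representation. The uniqueness statement of \cite{DMO} holds for every $W$, see \cite[Theorem 3.3 and Remark 4.1]{Leo}. Thus only existence is at issue.

Sets of utilities always carry the topology of pointwise convergence. A nonempty subset of a Polish space is \emph{analytic} if it is a continuous image of $\N^\N$; this includes all nonempty Borel sets.

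\begin{defi}
A utility space $W$ is \emph{order-convex} if $u\in W$, $v\in\R^Z$, and $0\le v\le u$ imply $v\in W$.
\end{defi}

\begin{thm}\label{thm:countable}
Let $Z$ be countable and let $W\subseteq\R^Z$ be an analytic utility space. Then $W$ is admissible if and only if either $W=\R^Z$, or $W$ is order-convex and is a countable union of compact convex sets.
\end{thm}

Thus $\R^Z$ is the only admissible analytic space on a countably infinite set which is not $\sigma$-compact.

\begin{example}\label{ex:growth}
On $\N$, the following spaces are admissible: the functions which are $O(n)$, those of polynomial growth, and $L^r(\mu)$ for $1\le r<\infty$ and a probability $\mu$ of full support. On the integers, so is the space of functions at bounded distance from a linear function, which is not a lattice.

The finitely-valued functions on $\N$ are not order-convex, hence not admissible. Next, consider the functions which are $o(n)$, those which are $O(\exp(\delta n))$ for all $\delta>0$, and those bounded on the even numbers. Each of these is a Fr\'echet space in its natural topology and a Borel subset of $\R^\N$. If it were pointwise $\sigma$-compact, Baire's theorem would give a neighborhood of $0$ whose pointwise closure is a compact subset of the space. None of the three has such a neighborhood, so none is admissible.\footnote{The finitely-valued functions and the functions bounded on the even numbers are closed under multiplication by indicators, which is the (L)-property of \cite{Leo}. Hence Corollary 5.1 in the arXiv version of \cite{Leo}, stated for all spaces with that property, needs an additional hypothesis.}
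\end{example}

To pass to arbitrary outcome sets, let $W_S\subseteq\R^S$ denote the space of restrictions to $S\subseteq Z$ of the members of $W$. Following Corson \cite{Cor}, we say that $W$ has \emph{property} (C) if every family of relatively closed convex subsets of $W$ with empty intersection has a countable subfamily with empty intersection. Every Lindel\"of $W$ has this property.

\begin{defi}
A utility space $W$ is \emph{regular} if $|Z|<\mathfrak c$, or if the bounded members of $W$ separate the countably supported probability measures on $Z$.
\end{defi}

Every vector sublattice of $\R^Z$ which contains $e$ and separates the points of $Z$ is a regular utility space. Indeed, given $z$ and a finite set $F\not\ni z$, it contains a function with values in $[0,1]$ which is $1$ at $z$ and $0$ on $F$.

\begin{thm}\label{thm:general}
Let $W$ be a regular utility space on an arbitrary set $Z$. If $W$ is admissible, then it is order-convex and has property \textup{(C)}.

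Suppose in addition that $W_S$ is analytic for every countable $S\subseteq Z$. Then $W$ is admissible if and only if at least one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{it:a} $Z$ is countable and $W=\R^Z$;
\item\label{it:b} $W$ is order-convex, $W$ has property \textup{(C)}, and $W_S$ is a countable union of compact convex sets for every countable $S\subseteq Z$.
\end{enumerate}
\end{thm}

The first part needs no analyticity. This allows us to treat the spaces $C(Z)$ of continuous and $C_b(Z)$ of bounded continuous utilities in full generality.

\begin{cor}\label{cor:top}
Let $Z$ be a Tychonoff space.
\begin{enumerate}[label={\rm(\roman*)}]
\item $C(Z)$ is admissible if and only if $Z$ is countable and discrete.
\item $C_b(Z)$ is admissible if and only if $Z$ is discrete.
\end{enumerate}
\end{cor}

For discrete $Z$, part (i) is the main theorem of \cite{Leo}, while part (ii) removes the countability assumption from \cite[Theorem 2.6]{Leo}. For compact metric $Z$, the corollary says that the theorem of \cite{DMO}, with its original notion of convergence and with continuous utilities, holds on simple lotteries only if $Z$ is finite. The next example shows the obstruction. Its pattern goes back to Mazurkiewicz's work on weak$^\star$ derived sets \cite{Maz}.

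\begin{example}
Let $Z=\{0,1,2,\ldots,\infty\}$ be a convergent sequence with its limit, and put $d_n:=e_n-e_\infty$. Let $\kappa:\N\to\N$ take each value infinitely often. Declare $p\succsim q$ if $p-q$ is a finite nonnegative combination of the vectors
\[
a_j:=d_0+\frac1{\kappa(j)}\sum_{i=1}^j2^{-i}d_{2i}+\kappa(j)\,d_{2j+1}\qquad(j\in\N).
\]
This is a preorder satisfying independence. Suppose that $p_m-q_m=\sum_j\lambda_{m,j}a_j$ with $\lambda_{m,j}\ge0$, and that $p_m\to p$ and $q_m\to q$ in $\Delta$ with respect to $C(Z)$. The odd coordinates give $\sum_j\lambda_{m,j}\kappa(j)\le1$. Choosing $J$ with $(p-q)(2J+2)=0$, we get $\sum_{j>J}\lambda_{m,j}/\kappa(j)\to0$. By the Cauchy--Schwarz inequality, $\sum_{j>J}\lambda_{m,j}\to0$. Taking limits at the integer coordinates shows that $p-q$ is a nonnegative combination of $a_1,\ldots,a_J$. So $\succsim$ is $C(Z)$-sequentially continuous.

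Now let $u\in C(Z)$ satisfy $\ip{a_j}u\ge0$ for all $j$. Letting $j\to\infty$ along $\kappa(j)=k$, and then $k\to\infty$, we find $u(0)\ge u(\infty)$. Since $e_0\succsim e_\infty$ is false, there is no representation by continuous utilities.
\end{example}

Our last result concerns the two hypotheses of Theorem \ref{thm:general}.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label={\rm(\roman*)}]
\item On a set of cardinality $\mathfrak c$ there is an admissible utility space which is not order-convex, although all its countable restrictions are analytic.
\item Under Martin's axiom $\mathrm{MA}(\aleph_1)$, there is an admissible utility space $W\subsetneq\R^\N$ which is not $\sigma$-compact.
\end{enumerate}
\end{thm}

In Section \ref{sec:dual} we translate admissibility into a property of convex subsets of $X$. Section \ref{sec:cones} contains the main construction, Lemma \ref{lem:key}, and derives the necessary and the sufficient conditions. The results above are proved in Section \ref{sec:proofs}.

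\section{Dual pairs and positive convergence}\label{sec:dual}

Fix a utility space $W$. A bar denotes weak closure in $X$. We put $\Sigma:=\{x\in X:\ip xe=0\}$, and let $X_S$ be the space of $x\in X$ supported in $S$. Since $W$ separates the points of $X$, every linear functional on a finite-dimensional subspace of $X$ is induced by a member of $W$.

A weakly convergent sequence in $\Sigma$ need not come from convergent sequences of lotteries. We therefore use a stronger convergence.

\begin{defi}
A sequence $(x_n)$ \emph{converges positively} to $x\in X$, written $x_n\pto x$, if $x_n=p_n-q_n$ for sequences $(p_n),(q_n)$ in $P$ which converge weakly to some $p,q\in X$ with $x=p-q$. A set is \emph{positively closed} if it contains all positive limits of its sequences.
\end{defi}

Adding one fixed vector of $P$ to all terms, we may always arrange that $p,q\in P\setminus\{0\}$.

\begin{lem}\label{lem:rules}
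\begin{enumerate}[label={\rm(\roman*)}]
\item Positive convergence is preserved by subsequences, sums, and multiplication by convergent scalar sequences. Every convergent sequence in a finite-dimensional subspace converges positively.
\item If $x_n\pto x$, then $\sum_z|x_n(z)|$ is bounded, and so is $\ip{x_n}v$ whenever $0\le v\le u\in W$.
\item Let $x_n\pto0$. Let $(t_{m,n})$ be a real matrix with finitely supported rows, $\sup_m\sum_n|t_{m,n}|<\infty$, and $\lim_mt_{m,n}=0$ for every $n$. Then $\sum_nt_{m,n}x_n\pto0$ as $m\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x_n=p_n-q_n$ as in the definition. Part (i) follows from the identity $tx_n=(t^+p_n+t^-q_n)-(t^+q_n+t^-p_n)$, and (ii) from $|x_n|\le p_n+q_n$. In (iii), let $r\in P$ be the common limit of $p_n$ and $q_n$, and let $M$ bound the absolute row sums. The vectors
\[
Mr+\sum\nolimits_n\bigl(t_{m,n}^+(p_n-r)+t_{m,n}^-(q_n-r)\bigr)
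\]
lie in $P$ and converge weakly to $Mr$. The same holds with $p_n$ and $q_n$ interchanged, and the difference of the two vectors is $\sum_nt_{m,n}x_n$.
\end{proof}

The next lemma plays the role of \cite[Corollary 4.6]{Leo} for arbitrary utility spaces.

\begin{lem}\label{lem:convex}
$W$ is admissible if and only if every positively closed convex subset of $X$ is weakly closed.
\end{lem}

\begin{proof}
We use the standard correspondence, see \cite{DMO,Leo,MMT}: the preorders satisfying independence are exactly the relations $p\succsim q\Leftrightarrow p-q\in C$, where $C\subseteq\Sigma$ is a convex cone containing $0$. Every vector of $\Sigma$ is a positive multiple of a difference of lotteries. Hence, by the separation theorem, $\succsim$ has a representation in $W$ if and only if $C$ is weakly closed.

If $C$ is positively closed, then $\succsim$ is clearly $W$-sequentially continuous. Conversely, assume this continuity, and let $p_n-q_n\in C$, where $p_n,q_n\in P$ converge weakly to $p,q\in P\setminus\{0\}$. The numbers $\alpha_n:=\ip{p_n}e=\ip{q_n}e$ tend to some $\alpha>0$. From $p_n/\alpha_n\succsim q_n/\alpha_n$ we get $p/\alpha\succsim q/\alpha$, so $p-q\in C$.

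Thus $W$ is admissible exactly when all positively closed convex cones in $\Sigma$ are weakly closed. This proves the \textsc{If} part. For the converse, assume that $W$ is admissible. Call a weakly closed affine subspace \emph{good} if all its positively closed convex subsets are weakly closed. This property is translation invariant. Fix a nonconstant $f\in W$.

\begin{claim}\label{cl:1}
$H:=\{x\in\Sigma:\ip xf=1\}$ is good.
\end{claim}

Let $A\subseteq H$ be nonempty, convex, and positively closed. Its recession cone $R:=\{d:A+sd\subseteq A\text{ for all }s\ge0\}$ is positively closed and lies in $\Sigma\cap\ker f$. The set $C:=R\cup\{ta:t>0,\ a\in A\}$ is a convex cone with $C\cap H=A$, so it suffices to show that $C$ is positively closed. Passing to subsequences, we need only consider $t_na_n\pto x$ with $t_n>0$ and $a_n\in A$. Then $t_n\to t:=\ip xf$. If $t>0$, then $a_n\pto x/t$, so $x\in C$. If $t=0$, then $(1-st_n)a+st_na_n\pto a+sx$ for all $a\in A$ and $s\ge0$, so $x\in R$.

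\begin{claim}\label{cl:2}
If $L$ is a weakly closed linear subspace, $g\in W$, and $L\cap\ker g$ is good, then $L$ is good.
\end{claim}

Let $A\subseteq L$ be convex and positively closed. By translation, it suffices to show that $0\in\overline A$ implies $0\in A$. This is clear if $g$ vanishes on $A$. Otherwise, rescaling $g$, pick $a\in A$ with $\ip ag=1$. Take a net $(a_i)$ in $A$ converging weakly to $0$, fix $t\in(0,1)$, and put $s_i:=(t-\ip{a_i}g)/(1-\ip{a_i}g)$. Eventually $s_ia+(1-s_i)a_i$ belongs to the weakly closed set $A\cap\{\ip\cdot g=t\}$, and this net converges to $ta$. So $ta\in A$, and letting $t\to0$ gives $0\in A$.

\smallskip
By Claim \ref{cl:1}, $\Sigma\cap\ker f$ is good. Two applications of Claim \ref{cl:2} show that $\Sigma$, and then $X$, are good.
\end{proof}

\begin{lem}\label{lem:tight}
Property \textup{(C)} is equivalent to the following condition:
\begin{enumerate}[label={\rm(T)}]
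\item if $A\subseteq X$ is convex and $0\in\overline A$, then $0\in\overline{\co A_0}$ for some countable $A_0\subseteq A$.
\end{enumerate}
Every admissible $W$ satisfies these conditions.
\end{lem}

\begin{proof}
Put $H(x,t):=\{u\in W:\ip xu\ge t\}$. By separation, $0\in\overline{\co A}$ if and only if $\bigcap_{x\in A}H(x,1)=\emptyset$. Hence (C) implies (T).

Assume (T). Closed convex sets are intersections of half-spaces, so it suffices to verify (C) for a family $(H(x_i,t_i))_{i\in I}$ with empty intersection. Let $\Gamma\subseteq X\times\R$ be the convex cone generated by the pairs $(x_i,t_i)$. Its closure contains $(0,1)$, since otherwise separation would produce a common point of the half-spaces. Hence $0$ is in the closure of the convex set $A:=\{x:(x,1)\in\Gamma\}$. Take $A_0$ as in (T). Countably many pairs $(x_i,t_i)$ suffice to generate $A_0\times\{1\}$, and the corresponding half-spaces have empty intersection.

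Finally, for convex $A$, the union of the sets $\overline{\co A_0}$ over all countable $A_0\subseteq A$ is convex and sequentially weakly closed. If $W$ is admissible, this union equals $\overline A$ by Lemma \ref{lem:convex}.
\end{proof}

\begin{lem}\label{lem:witness}
Let $W$ be admissible and $v\in\R^Z\setminus W$. Then there is a sequence $d_n\pto0$ with $\ip{d_n}v=1$ for all $n$. No subsequence of it lies in a finite-dimensional space.
\end{lem}

\begin{proof}
The kernel of $v$ in $X$ is not weakly closed. By Lemma \ref{lem:convex}, there are $x_n\in\ker v$ with $x_n\pto x\notin\ker v$. Put $d_n:=(x-x_n)/\ip xv$. The last assertion holds because $v$ is weakly continuous on finite-dimensional subspaces.
\end{proof}

\section{Convex sets and null diagonals}\label{sec:cones}

We use a convex variant of the diagonal sequence property familiar from Fr\'echet groups \cite{Nyi}.

\begin{defi}
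A \emph{null diagonal} of an array $(y_{k,n})_{k,n\ge1}$ in $X$ is a sequence $x_m\pto0$ of the form
\begin{equation}\label{eq:diag}
x_m=\sum\nolimits_k\rho_{m,k}\,x_{m,k},\qquad x_{m,k}\in\co\{y_{k,n}:n\ge1\},
\end{equation}
where each $(\rho_{m,k})_k$ is a finitely supported probability vector and $\lim_m\rho_{m,k}=0$ for every $k$.
\end{defi}

In the following construction we perturb the rows of an array so that their limits can no longer be finitely supported. The only remaining way to leave the convex hull is along a diagonal.

\begin{lem}\label{lem:key}
Let $W$ be admissible and $S\subseteq Z$ be countable. Let $b_n\pto0$ be a sequence in $X_S$ with infinite-dimensional span, and let $B$ be its absolutely convex hull. Let $(y_{k,n})$ be an array in $X_S$ whose rows $(y_{k,n})_n$ are weakly null, and let $D$ be its convex hull. If all positive limits of sequences in $B+D$ belong to $X_S$, then the array has a null diagonal.
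\end{lem}

\begin{proof}
Write $S=\{z_1,z_2,\ldots\}$, and choose a sequence $(u_i)$ in $W$ separating the points of $X_S$. Let $\kappa:\N\to\N$ take each value infinitely often. We recursively choose $c_j\in2^{-j}B$, $f_j\in W$, and $y_j=y_{\kappa(j),n_j}$ with $n_j\ge j$. Writing $F_0:=\{0\}$ and $F_j:=\mathrm{span}\{e_{z_i},c_i,y_i:i\le j\}$, we require that:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $c_j\notin F_{j-1}$, and $\ip{c_j}{f_i}=0$ for $i<j$;
\item $f_j$ vanishes on $F_{j-1}$, and $\ip{c_j}{f_j}=1$;
\item $|\ip{y_j}{f_i}|\le1/(2\kappa(j))$ and $|\ip{y_j}{u_i}|\le1/j$ for $i\le j$.
\end{enumerate}
The first choice is possible because $B$ is absorbing in its infinite-dimensional span. The second is possible because $W$ separates points, and the third by taking $n_j$ large. Define
\[
a_j:=\frac{c_1+\cdots+c_j}{\kappa(j)}+y_j,\qquad A:=\co\{a_j:j\ge1\}\subseteq B+D.
\]
The construction gives
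\begin{equation}\label{eq:triangular}
\ip{a_j}{f_i}=0\ \text{ if }j<i,\qquad \ip{a_j}{f_i}\ge\frac1{2\kappa(j)}\ \text{ if }j\ge i.
\end{equation}
In particular $f_1$ is strictly positive on $A$, so $0\notin A$. On the other hand, $0\in\overline A$. Indeed, $B$ is weakly bounded, so $a_j$ enters any given neighborhood of $0$ if we first take $k$ large and then $j$ large with $\kappa(j)=k$.

By Lemma \ref{lem:convex}, there are convex combinations $\sum_j\lambda_{m,j}a_j\pto x\notin A$. By hypothesis $x\in X_S$, so $x\in F_J$ for some $J$. Applying $f_{J+1}$ and using \eqref{eq:triangular}, we obtain
\[
\delta_m:=\sum_{j>J}\frac{\lambda_{m,j}}{\kappa(j)}\longrightarrow0.
\]
Pass to a subsequence along which $\lambda_{m,j}\to\lambda_j$ for $j\le J$. Then $\tau_m:=\sum_{j>J}\lambda_{m,j}$ tends to $\tau:=1-\sum_{j\le J}\lambda_j$. The vectors $\sum_{j>J}\lambda_{m,j}(a_j-y_j)$ belong to $\delta_mB$, so they converge positively to $0$ by Lemma \ref{lem:rules}(iii). Therefore
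\[
w_m:=\sum_{j>J}\lambda_{m,j}y_j\ \pto\ w:=x-\sum_{j\le J}\lambda_ja_j\in X_S.
\]
For each $j>J$ we have $\lambda_{m,j}\le\kappa(j)\delta_m\to0$, and for each $i$ we have $\lim_j\ip{y_j}{u_i}=0$. Hence $\ip w{u_i}=0$ for all $i$, that is, $w=0$. As $x\notin A$, it follows that $\tau>0$.

Thus $w_m/\tau_m\pto0$. These vectors are convex combinations of the array in which row $k$ has weight at most $k\delta_m/\tau_m\to0$.
\end{proof}

Regularity enters only through the next lemma. Given a weakly null sequence $(d_n)$ and $\theta\in\ell_1$, let $T\theta$ be the linear functional $u\mapsto\sum_n\theta_n\ip{d_n}u$ on $W$. We regard $X$ as a space of linear functionals on $W$ as well.

\begin{lem}\label{lem:regular}
Let $W$ be regular, and let $d_n\pto0$ have no subsequence in a finite-dimensional space. After passing to a subsequence, we have $T(\ell_1)\cap X\subseteq X_S$, where $S$ is the union of the supports of the $d_n$.
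\end{lem}

\begin{proof}
Suppose first that the bounded members of $W$ separate countably supported probabilities, and let $T\theta=x\in X$. By Lemma \ref{lem:rules}(ii), the series $\mu:=\sum_n\theta_nd_n$ converges absolutely in $\ell_1(Z)$. Then $\mu-x$ annihilates every bounded member of $W$, including $e$. Considering its positive and negative parts, we get $\mu=x$. So $x\in X_S$.

Suppose now that $|Z|<\mathfrak c$. Recursively choose a subsequence, still denoted by $(d_n)$, and $f_n\in W$ with
\[
\ip{d_l}{f_n}=0\ \ (l<n),\qquad \ip{d_n}{f_n}=1,\qquad |\ip{d_l}{f_n}|\le2^{-l}\ \ (l>n).
\]
Then $T$ is injective: if $\theta\ne0$ and $|\theta_n|$ is maximal, then $|T\theta(f_n)|\ge|\theta_n|/2$. Take $\mathfrak c$ infinite subsets of $\N$ with pairwise finite intersections. Suppose that each such set $I$ carries an infinitely supported $\theta_I\in\ell_1$ with $T\theta_I\in X$. The $\theta_I$ are linearly independent, so $|Z|=\dim X\ge\mathfrak c$, a contradiction. Hence, for some $I$, only finitely supported members of $\ell_1(I)$ are mapped into $X$. The subsequence $(d_n)_{n\in I}$ is as required.
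\end{proof}

\begin{thm}\label{thm:orderconvex}
Every regular admissible utility space is order-convex.
\end{thm}

\begin{proof}
Suppose that $0\le v\le u\in W$ and $v\notin W$. Take $(d_n)$ from Lemma \ref{lem:witness}, and pass to the subsequence and the set $S$ of Lemma \ref{lem:regular}. We check the hypothesis of Lemma \ref{lem:key} for $b_n:=d_n$ and $y_{k,n}:=kd_n$.

Let $x_m\in B+D$ and $x_m\pto x$. We can write $x_m=\sum_n(s_{m,n}+t_{m,n})d_n$, a finite sum with $\sum_n|s_{m,n}|\le1$ and $t_{m,n}\ge0$. The numbers $\ip{x_m}v=\sum_n(s_{m,n}+t_{m,n})$ are bounded by Lemma \ref{lem:rules}(ii). So the coefficient vectors are bounded in $\ell_1$, and a subsequence of them converges coordinatewise to some $\theta\in\ell_1$. Since $(d_n)$ is weakly null, $x=T\theta$. Hence $x\in X_S$.

Lemma \ref{lem:key} now gives a null diagonal. The value of $v$ at its $m$-th term is $\sum_kk\rho_{m,k}$, which tends to infinity. This contradicts Lemma \ref{lem:rules}(ii).
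\end{proof}

\begin{cor}\label{cor:frechet}
Let $W\ne\R^Z$ be regular and admissible. Then:
\begin{enumerate}[label={\rm(\roman*)}]
\item every array in $X$ with weakly null rows has a null diagonal;
\item if $A\subseteq X$ is convex, every point of $\overline A$ is a positive limit of a sequence in $A$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) By Theorem \ref{thm:orderconvex}, $W$ contains every $e_z$, so every $X_S$ is weakly closed. Since $W\ne\R^Z$, Lemma \ref{lem:witness} provides a sequence $b_n\pto0$ with infinite-dimensional span. Apply Lemma \ref{lem:key} with a countable $S$ containing all the relevant supports.

(ii) The set $A_1$ of positive limits of sequences in $A$ is convex and contains $A$. By Lemma \ref{lem:convex}, it suffices to show that $A_1$ is positively closed. Let $w_k\pto w$, and let $a_{k,n}\in A$ satisfy $a_{k,n}\pto w_k$ as $n\to\infty$. A null diagonal of $(a_{k,n}-w_k)$ has the form $\sum_k\rho_{m,k}(a'_{m,k}-w_k)$ with $a'_{m,k}\in A$. By Lemma \ref{lem:rules}(iii), also $\sum_k\rho_{m,k}(w_k-w)\pto0$. Adding, we get $\sum_k\rho_{m,k}a'_{m,k}\pto w$, so $w\in A_1$.
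\end{proof}

We now turn these sequential properties into compactness. The first step is the usual reduction for covering analytic sets by closed sets, cf.\ \cite{Sol}.

\begin{thm}\label{thm:compact}
Let $W\ne\R^Z$ be regular and admissible, and let $S\subseteq Z$ be countable. If $W_S$ is analytic, then it is a countable union of compact convex sets.
\end{thm}

\begin{proof}
Suppose not, and let $\varphi:\N^\N\to W_S$ be a continuous surjection. Remove from $\N^\N$ all open sets whose image is covered by countably many compact convex subsets of $W_S$. By the Lindel\"of property, the image of their union is covered in the same way. The remainder $G$ is therefore a nonempty Polish space, and no nonempty open subset of $G$ is mapped into a compact convex subset of $W_S$. Let $(O_k)_{k\ge1}$ enumerate a base of nonempty open sets of $G$. Baire's theorem gives the following:
\begin{enumerate}[label={$(*)$}]
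\item if $Y\subseteq X_S$ is weakly bounded, then every nonempty open subset of $G$ contains a nonempty open $O$ such that $\ip\cdot\cdot$ is bounded on $Y\times\varphi(O)$.
\end{enumerate}

We recursively construct vectors $v_k\in\R^S$ and weakly null rows $(y_{k,n})_n$ in $X_S$. At stage $k$, apply $(*)$ to the union of the previous rows, obtaining a nonempty open $O_k'\subseteq O_k$. Let $K_k$ be the closed absolutely convex hull of $\varphi(O'_k)$ in $\R^S$. The previous rows are uniformly bounded on $K_k$, and $K_k$ is not a compact subset of $W_S$. There are two cases.

If $K_k\not\subseteq W_S$, we say that $k$ has \emph{type I}, and pick $v_k\in K_k\setminus W_S$.

Otherwise $k$ has \emph{type II}. Then $K_k$ is unbounded in some coordinate, so the vectors of $X_S$ which are bounded on $K_k$ form a proper subspace. Pick a nonzero $v_k\in\R^S$ annihilating this subspace. By the bipolar theorem, $\R v_k\subseteq K_k\subseteq W_S$.

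We choose the sign of $v_k$ so as to maintain linear functionals $\ell,\ell'$ on $\R^S$, not necessarily continuous, such that
\[
\ell|_{W_S}=0,\qquad \ell(v_i)>0\ \ (i\le k\text{ of type I}),\qquad \ell'(v_i)>0\ \ (i\le k\text{ of type II}).
\]
To do so, start with $\ell=\ell'=0$. At stage $k$, perturb the relevant functional slightly so that it does not vanish at $v_k$, and replace $v_k$ with $-v_k$ if needed. For type I, the perturbation can be taken to vanish on $W_S$.

Let $A_k$ be the convex set of all $x\in X_S$ such that
\begin{equation}\label{eq:Ak}
\ip x{v_i}>k\ \ (i\le k\text{ of type I}),\qquad \ip x{v_i}>0\ \ (i\le k\text{ of type II}).
\end{equation}
Then $0\in\overline{A_k}$. Indeed, given a finite $F\subseteq W_S$ and $\varepsilon>0$, choose $t>0$ with $|t\ell'|<\varepsilon$ on $F$. For large $M$, the functional $M\ell+t\ell'$ satisfies the inequalities in \eqref{eq:Ak}, and it agrees with $t\ell'$ on $F$. Some $x\in X_S$ coincides with it on $F\cup\{v_1,\ldots,v_k\}$, which proves the assertion. By Corollary \ref{cor:frechet}(ii), we can choose a weakly null row $(y_{k,n})_n$ in $A_k$. This completes the recursion.

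Corollary \ref{cor:frechet}(i) gives a null diagonal $(x_m)$ as in \eqref{eq:diag}. By $(*)$, there is $i$ such that $(x_m)$ is uniformly bounded on $\varphi(O_i)$, hence on $K_i$.

If $i$ has type I, let $M$ bound $|\ip\cdot{v_i}|$ on the rows with index less than $i$. Then
\[
\ip{x_m}{v_i}\ge-M\sum_{k<i}\rho_{m,k}+\sum_{k\ge i}k\rho_{m,k}\longrightarrow\infty,
\]
a contradiction. If $i$ has type II, every vector bounded on $K_i$ annihilates $v_i$. This applies to each $x_m$ and to the rows with index less than $i$. But for large $m$ some row $k\ge i$ has positive weight in $x_m$, so $\ip{x_m}{v_i}>0$ by \eqref{eq:Ak}. This is again a contradiction.
\end{proof}

We close with the sufficient condition, which needs neither regularity nor analyticity. Claim \ref{cl:dominate} below is a form of the classical duality between normal and generating cones, see \cite{AT}.

\begin{thm}\label{thm:sufficient}
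Every utility space satisfying condition \ref{it:b} of Theorem \ref{thm:general} is admissible.
\end{thm}

\begin{proof}
For each countable $S$, write $W_S$ as an increasing union of compact absolutely convex sets $K_{S,m}$. This is possible because the absolutely convex hull of finitely many compact convex sets is compact. Put
\[
V_{S,m}:=\Bigl\{x\in X_S:\max_{u\in K_{S,m}}|\ip xu|<1/m\Bigr\}.
\]
Every sequence with $x_m\in V_{S,m}$ is weakly null. By the Mackey--Arens theorem, the topology on $X_S$ of uniform convergence on the sets $K_{S,m}$ has dual $W_S$. So it gives convex sets the same closures as the weak topology. Consequently, for convex $A\subseteq X$,
\begin{equation}\label{eq:small}
0\in\overline{A\cap X_S}\quad\Longrightarrow\quad0\in\overline{A\cap V_{S,m}}\ \text{ for all }m.
\end{equation}

\begin{claim}\label{cl:dominate}
If $A$ is convex and $0\in\overline A$, then $0$ is in the closure of the convex set $A^\uparrow:=P\cap(A+P)$.
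\end{claim}

Otherwise some $u\in W$ is at least $1$ on $A^\uparrow$. Since $A^\uparrow+P\subseteq A^\uparrow$, we have $u\ge0$. The sublinear functional $s(x):=\ip{x^+}u$ is at least $1$ on $A$. Separating $A$ algebraically from the absorbing convex set $\{s<1\}$, we find $v\in\R^Z$ which is at least $1$ on $A$ and at most $1$ on $\{s<1\}$. By homogeneity, $\ip\cdot v\le s$. Evaluation at $\pm e_z$ gives $0\le v\le u$, so $v\in W$. This contradicts $0\in\overline A$ and proves the claim.

\smallskip
Now let $A$ be convex and positively closed, with $0\in\overline A$. By Lemma \ref{lem:tight} and \eqref{eq:small}, there is a countable $S$ such that $0$ is in the closure of each $A_m:=A\cap V_{S,m}$. By Claim \ref{cl:dominate} and Lemma \ref{lem:tight}, there is a countable $S'$ with $0\in\overline{A_m^\uparrow\cap X_{S'}}$ for all $m$. Using \eqref{eq:small} again, choose $p_m\in A_m^\uparrow\cap V_{S',m}$, and then $x_m\in A_m$ with $x_m\le p_m$. Both $(p_m)$ and $(p_m-x_m)$ are weakly null sequences in $P$. Hence $x_m\pto0$, and $0\in A$. By translation, every positively closed convex set is weakly closed, and Lemma \ref{lem:convex} applies.
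\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The first assertion follows from Theorem \ref{thm:orderconvex} and Lemma \ref{lem:tight}.

\textsc{If part.} In case \ref{it:a}, admissibility is \cite[Theorem 2.3]{Leo}, and it also follows from \cite[Theorem 2.3]{MMT}. Case \ref{it:b} is Theorem \ref{thm:sufficient}.

\textsc{Only If part.} If $W\ne\R^Z$, then \ref{it:b} follows from the first assertion and Theorem \ref{thm:compact}. It remains to show that $\R^Z$ fails (C) when $Z$ is uncountable. Using the quadratic normalization from the proof of \cite[Theorem 2.4]{Leo}, consider the half-spaces
\[
\Bigl\{u\in\R^Z:\sum\nolimits_{z\in F}u(z)\ge|F|^2\Bigr\},\qquad F\subseteq Z\text{ finite and nonempty}.
\]
They have no common point, since every $u$ is bounded above on some infinite set. Countably many of them involve only points from a sequence $z_1,z_2,\ldots$ of distinct outcomes. Any $u$ with $u(z_n)=2n$ for all $n$ belongs to each of these.
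\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:countable}]
As $Z$ is countable, $W$ is regular. It is separable and metrizable, so it has property (C). Each $W_S$ is a continuous linear image of $W=W_Z$, and Theorem \ref{thm:general} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:top}]
Both spaces are vector lattices which contain $e$ and separate points, so they are regular. If either is admissible, it is order-convex and contains every $e_z$. Hence $Z$ is discrete. For discrete $Z$, Theorem \ref{thm:general} and its proof show that $C(Z)=\R^Z$ is admissible exactly when $Z$ is countable. The space $C_b(Z)=\bigcup_m[-m,m]^Z$ then satisfies \ref{it:b}, whatever the cardinality of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $z_0$ be a unit vector of $\ell_2$, let $h(a)$ be the inner product of $a$ with $z_0$, and put $\pi(a):=a+(1-h(a))z_0$. Enumerate the infinite-dimensional norm-compact convex subsets of $\ell_2$ as $(K_\xi)_{\xi<\mathfrak c}$. The span of $K_\xi$ is a Banach space under the gauge of the absolutely convex hull of $K_\xi$, so it has dimension $\mathfrak c$. We can thus recursively choose $a_\xi\in K_\xi$ outside the span of $z_0$ and the earlier choices. Extend these vectors and $z_0$ to a Hamel basis, and apply $\pi$ to it. We obtain a Hamel basis $Z$ on which $h=1$, and each $K_\xi$ contains a point $a$ with $\pi(a)\in Z$.

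Identify $X$ with $\ell_2$ through this basis. Let $W$ consist of the restrictions to $Z$ of the continuous linear functionals on $\ell_2$. This is a utility space, and each $W_S$ is a continuous image of $\ell_2$. Since $|W|=\mathfrak c<2^{|Z|}$, it does not contain all indicators, so it is not order-convex.

By Lemma \ref{lem:convex}, admissibility follows if every positively closed convex $A$ is norm-closed. Let $x_n\in A$ converge in norm to $x$. If the $x_n$ span a finite-dimensional space, then $x\in A$. Otherwise, choose $c_j>0$ with $\sum_jc_j(1+\|x_j^+\|+\|x_j^-\|)\le1$. Here the norm is that of $\ell_2$, while positive and negative parts refer to the basis $Z$. The sets
\[
L_n:=\Bigl\{\Bigl(1-\sum\nolimits_jt_j\Bigr)x_n+\sum\nolimits_jt_jx_j:\ 0\le t_j\le c_j/n\Bigr\}
\]
are compact, convex, and infinite-dimensional. The series $\sum_jt_jx_j^\pm$ converge in $X$, so each point of $L_n$ is a positive limit of finite convex combinations of the $x_j$. Thus $L_n\subseteq A$. Choose $w_n\in L_n$ with $\pi(w_n)\in Z$, so that $\pi(w_n)\in P$. Then $w_n\to x$ and $\pi(w_n)\to\pi(x)$ in norm. Therefore $w_n=\pi(w_n)+(h(w_n)-1)z_0\pto x$, and $x\in A$.

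\smallskip
(ii) We use two standard consequences of $\mathrm{MA}(\aleph_1)$, see \cite[Chapter II]{Kun}. First, if $\aleph_1$ subsets of a countable set have infinite finite intersections, then some infinite set is contained in each of them up to finitely many points. Second, a nonempty compact metric space is not a union of $\aleph_1$ nowhere dense sets.

By diagonalization, choose $f_\alpha:\N\to[1,\infty)$ for $\alpha<\omega_1$ with $f_\alpha(n)/f_\beta(n)\to0$ whenever $\alpha<\beta$. Let $W$ be the union of the compact intervals $[-mf_\alpha,mf_\alpha]$, for $m\in\N$ and $\alpha<\omega_1$. It is a utility space, and it is the dual of $X$ for the topology $\tau$ generated by the norms $\|x\|_\alpha:=\ip{|x|}{f_\alpha}$.

Let $A$ be convex with $0\in\overline A\setminus A$. As $X$ is a countable union of finite-dimensional spaces, $A$ has a countable $\tau$-dense subset $A_0$. The sets $\{x\in A_0:\|x\|_\alpha<1/m\}$ have infinite finite intersections. The first consequence gives $x_n\in A_0$ with $\|x_n\|_\alpha\to0$ for all $\alpha$. Then $x_n^+$ and $x_n^-$ are weakly null, so $x_n\pto0$ and $A$ is not positively closed. By translation and Lemma \ref{lem:convex}, $W$ is admissible. Applying the same argument to $A=\{x\in P:x(i)>0\text{ for some }i\}$ is not needed to see that $W\ne\R^\N$: under $\mathrm{MA}(\aleph_1)$, some $g\in\R^\N$ eventually dominates every $f_\alpha$, see \cite[Chapter II]{Kun}, and then $n\mapsto ng(n)$ is not in $W$.

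Every compact $K\subseteq W$ is covered by countably many of the above intervals. Indeed, remove from $K$ all relatively open sets which are so covered. The intervals are nowhere dense in the remainder, which is therefore empty by the second consequence. Finally, any countably many intervals miss $f_\beta$ for large $\beta$. Hence $W$ is not $\sigma$-compact.
\end{proof}

\section{Concluding Remarks}

For regular utility spaces with analytic countable restrictions, the representation theorem holds in just two situations: the countable case $W=\R^Z$ of \cite{Leo,MMT}, and the order-convex spaces with the compactness properties in \ref{it:b}.

Example \ref{ex:growth} also suggests a negative answer to the last question of \cite[Section 6]{Leo}. It asks whether, for spaces $W_1,W_2$ with the (L)-property, continuity with respect to both is equivalent to continuity with respect to $W_1\cap W_2$. On $\N$, let $W_1$ and $W_2$ consist of the functions bounded on the even and on the odd numbers, respectively. Declare $p\succsim q$ if $x=p-q$ satisfies $x(2n)=x(2n+1)$ for all $n\ge1$ and $\sum_nnx(2n)\ge0$. This relation has a representation in each $W_i$, so it is continuous for both. Put $r_n:=(e_{2n}+e_{2n+1})/2$. Then $(1-1/n)e_1+r_n/n\succsim r_1$ for all $n$, whereas $e_1\succsim r_1$ is false. Hence the relation is not sequentially continuous for the space $W_1\cap W_2$ of bounded functions.

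Theorem \ref{thm:sharp}(ii) uses an additional axiom. We do not know whether it is consistent with ZFC that Theorem \ref{thm:countable} holds for all utility spaces, analytic or not.

\end{document}
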